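\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cN{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\d}{\,\mathrm{d}}

\begin{document}
\title{On the converse of the 20-60-20 rule:\\ when equal conditional covariance matrices imply normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A normal vector has the same conditional covariance matrix on each cell of certain quantile partitions of any linear combination of its margins. We determine which of these partitions characterise normality. In a fixed finite dimension none does. For an infinite sequence with finite variances, a partition does so if and only if it has at least four cells. This characterisation is stable: as the dimension grows, the conditional covariance matrices become equal if and only if all linear combinations become normal. The three-cell partition, known as the 20-60-20 rule, is a borderline case. It forces all moments up to order 16 to be finite and Gaussian, yet it holds exactly for a sequence with an infinite 17th absolute moment. For i.i.d.\ sequences, and more generally for weakly mixing stationary sequences, three cells suffice.
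\end{abstract}

\section{Introduction}

Let $X$ be a random vector and let $Y=aX$ be a non-trivial linear combination of its margins, called a {\it benchmark}. Jaworski and Pitera \cite[Theorem 5.2]{JP17} associated with every $k$ a set of levels $0=\alpha_0<\alpha_1<\ldots<\alpha_{k+1}=1$ such that, whenever $X$ is normal, the cells $B_j(Y)=\{\alpha_j<F_Y(Y)\le\alpha_{j+1}\}$ satisfy
\begin{equation}\label{eq:rule}
\Var[X\,|\,B_0(Y)]=\ldots=\Var[X\,|\,B_k(Y)]\quad\text{for every benchmark }Y.
\end{equation}
For $k=2$ the cells have probabilities close to 20/60/20 per cent (see also \cite{JP16}), and for $k=3$ close to 7.5/42.5/42.5/7.5. They proposed \eqref{eq:rule} as a basis for testing normality, and such tests were later developed in \cite{JelPit,Woz}. In finance, $Y$ is a portfolio and \eqref{eq:rule} says that the covariance structure is the same in stressed and in calm markets. A violation of \eqref{eq:rule} excludes normality. Here we ask what follows when \eqref{eq:rule} holds.

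In a fixed dimension it is easy to perturb the normal law while keeping \eqref{eq:rule}. For an infinite sequence $X=(X_1,X_2,\ldots)$ with finite variances and continuously distributed benchmarks, we show that
\[
\eqref{eq:rule}\ \text{characterises Gaussian sequences}\quad\Longleftrightarrow\quad k\ge3 .
\]
No independence, symmetry, ellipticity or further integrability is assumed. For $k\geq 3$ we also prove a stable version. If the dimension is large and \eqref{eq:rule} holds approximately, then {\it every} benchmark, and not only a typical one, is approximately normal.

The case $k=1$ is trivial, since all symmetric laws satisfy \eqref{eq:rule}. The 20-60-20 rule is governed by an eigenvalue $\lambda_1\in(16,17)$ of a shifted Ornstein--Uhlenbeck operator on the middle cell. We show that the rule makes all moments of order below $\lambda_1$ finite and all mixed moments up to order 16 Gaussian. We then construct a sequence which satisfies the rule exactly and has a Pareto tail of index $\lambda_1$. Finally, we prove that no non-Gaussian solution is stationary and weakly mixing.

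The closest earlier result is \cite{JP20} (see also \cite[Theorem 1]{Woz}), where the law of $X$ is recovered up to a shift from the values of the conditional covariance matrices on {\it all} quantile intervals. We use four fixed intervals, and we know only that the matrices on them are equal. The rigidity theorems of \cite{BJP} assume normality and vary the measure of dispersion. They also employ Gaussian noise and the heat equation, but with the benchmark held fixed. That conditional moments can be more restrictive for infinite sequences than for finite vectors goes back to \cite{BP} (see also \cite{Bryc}), where one conditions on the values of the variables; other rigidity results for infinite sequences are given in \cite{ZZ}. Our counterexample resembles Linnik's non-normal laws with identically distributed linear forms \cite[Chapter 2]{KLR}.

The paper is arranged as follows. Section~\ref{sec:pre} fixes the notation and treats a fixed dimension. Section~\ref{sec:bal} introduces balanced random variables, our main tool, and describes them by a boundary value problem. Section~\ref{sec:main} contains the main result, Theorem~\ref{th:main}. The second main result, Theorem~\ref{th:16} on the 20-60-20 rule, is proved in Section~\ref{sec:206020}. Section~\ref{sec:mix} deals with independent and stationary sequences.

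\section{Preliminaries}\label{sec:pre}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The letter $G$ denotes a standard normal variable independent of the other variables under consideration. Conditioning on an event $B$ is indicated by $\bE_B$, $\Var_B$ and $\Cov_B$. Constants count as normal variables.

Fix $k\ge2$ and the levels $\alpha_j$ of \cite[Theorem 5.2]{JP17}, and put
\[
z_j=\Phi^{-1}(\alpha_j),\qquad p_j=\alpha_{j+1}-\alpha_j .
\]
We use two properties of these levels: $z_j=-z_{k+1-j}$, and $\Var[G\,|\,z_j<G\le z_{j+1}]$ is the same for $j=0,\ldots,k$.

A random vector is {\it regular} if it has finite second moments and each benchmark $aX$, $a\ne0$, has a continuous distribution function. It is {\it isotropic} if it has mean zero and identity covariance matrix. An infinite sequence is regular, or satisfies \eqref{eq:rule}, if all its finite subvectors do, and its benchmarks are the benchmarks of these subvectors. For a regular vector we set
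\begin{align*}
\Delta_k(X)&=\sup_{a,b\ne0}\ \max_{i,j}\ \frac{\big|\Var_{B_i(aX)}[bX]-\Var_{B_j(aX)}[bX]\big|}{\Var[bX]},\\
d(X)&=\sup_{a\neq0}\ \sup_{x\in\bR}\ \Big|\bP\Big[\frac{aX-\bE[aX]}{\sqrt{\Var[aX]}}\le x\Big]-\Phi(x)\Big| .
\end{align*}
Both quantities are affine invariant. Condition \eqref{eq:rule} means $\Delta_k(X)=0$, and normality means $d(X)=0$. In a fixed dimension the first does not imply the second.

\begin{proposition}\label{pr:finite}
For all $k$ and $n\ge2$ there is a regular $n$-dimensional vector which satisfies \eqref{eq:rule} and is not elliptical.
\end{proposition}

\begin{proof}
Choose a non-zero $h\in C_c^\infty((1,2))$ such that
\[
\int_{\bR^n}h(|x|)P(x)\1_{\{z_j<x_1\le z_{j+1}\}}\d x=0
\]
for all $j$ and all polynomials $P$ of degree at most 3. This is possible because there are only finitely many independent linear conditions. By rotation, the same equalities hold with $x_1$ replaced by $ax$ for any unit $a$. Add $\varepsilon x_1h(|x|)$, with $\varepsilon\neq0$ small, to the standard normal density. This changes neither the quantiles of the benchmarks at the levels $\alpha_j$ nor the moments of order at most 2 on any cell. The new law is isotropic and not symmetric, so it is not elliptical.
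\end{proof}

\section{Balanced random variables}\label{sec:bal}

In this section $Y$ is a centred random variable with variance $\sigma^2<\infty$. For $t>0$ let $Y_t=Y+\sqrt t\,G$. Its density $f_t$ is positive and real analytic, and both $f_t$ and the distribution function $F_t$ solve the heat equation $\partial_t=\frac12\partial_x^2$.

\begin{definition}
We call $Y$ {\it balanced} if, for every $t>0$, the numbers $\Var_{B_j(Y_t)}[G]$ and $\Cov_{B_j(Y_t)}[G,Y_t]$ do not depend on $j\in\{0,\ldots,k\}$.
\end{definition}

This property is preserved by scaling, and $Y=0$ has it by the choice of the levels. The cells of $Y_t$ move with $t$. To fix them, we put
\[
Q(z,t)=F_t^{-1}(\Phi(z)),\qquad v(z,t)=\frac1{Q_z(z,t)}=\frac{f_t(Q(z,t))}{\phi(z)} .
\]
Differentiation gives
\begin{equation}\label{eq:v}
\frac{f_t'}{f_t}(Q)=v_z-zv=-2Q_t,\qquad v_t=\tfrac12v^2(Lv-v),
\end{equation}
where $L=\partial_z^2-z\partial_z$ is the Ornstein--Uhlenbeck operator. The {\it profile} of $Y$ is
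\[
V(z,\tau)=e^{\tau}v(z,t),\qquad\text{where } e^{2\tau}=t+\sigma^2 .
\]
By \eqref{eq:v}, it satisfies
\begin{equation}\label{eq:V}
V_\tau=V^2LV+V-V^3 .
\end{equation}

Let $g_\tau$ be the density of the standardised variable $e^{-\tau}Y_t$. In the norm of $L^1((1+x^2)\d x)$, and in that of $C^m(\bR)$ for any $m$,
\[
\|\phi(\cdot-y)-\phi+y\phi'-\tfrac12y^2\phi''\|\le C\min(|y|^3,y^2).
\]
Taking $y=Y/\sqrt t$ and using dominated convergence, we see that the density of $Y_t/\sqrt t$ is $\phi+\sigma^2\phi''/(2t)+o(1/t)$ as $t\to\infty$. The same expansion holds for a normal variable of variance $\sigma^2$. Hence $g_\tau-\phi=o(e^{-2\tau})$ in all these norms. Consequently the quantiles, cell means and cell variances of $e^{-\tau}Y_t$ differ from those of $G$ by $o(e^{-2\tau})$, and
\begin{equation}\label{eq:clt}
V(\cdot,\tau)=1+o(e^{-2\tau})\quad\text{in $C^m$ on compact intervals, for every } m .
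\end{equation}

We will also use the following observation:
\begin{equation}\label{eq:flat}
\text{if $V_z(\cdot,\tau)$ vanishes on an interval for one $\tau$, then $Y$ is normal.}
\end{equation}
Indeed, $Q(\cdot,t)$ is then affine on that interval. So $F_t$ agrees with a normal distribution function on an interval, and by analyticity everywhere. Dividing the characteristic function of $Y_t$ by $e^{-t\xi^2/2}$ proves \eqref{eq:flat}.

The next result turns balance into boundary conditions for \eqref{eq:V}.

\begin{proposition}\label{pr:bc}
The following are equivalent:
\begin{enumerate}
\item[(a)] $Y$ is balanced;
\item[(b)] for all $\tau$, we have $V(z_1,\tau)=\ldots=V(z_k,\tau)$ and $V_z(z_j,\tau)=0$, $j=1,\ldots,k$;
\item[(c)] for all $t>0$, the covariance matrix of $(Y,G)$ on $B_j(Y_t)$ does not depend on $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $q_j=Q(z_j,t)$, $A_j=f_t(q_j)$ and $D_j=f_t'(q_j)$ for $1\le j\le k$. Put $m_j=\bE_{B_j(Y_t)}[Y_t]$ for $0\le j\le k$. Terms containing $A_0,A_{k+1},D_0$ or $D_{k+1}$ are read as zero. This is consistent with the integrations by parts below, because $xf_t(x)$ and $x^2f_t'(x)$ vanish at infinity. Define $\Lambda_j>0$ and $J_j$ by
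\begin{align}
p_j\Lambda_j&=(q_{j+1}-m_j)A_{j+1}+(m_j-q_j)A_j,\label{eq:Lam}\\
p_jJ_j&=(A_{j+1}-A_j)^2/p_j-(D_{j+1}-D_j).\label{eq:J}
\end{align}
Tweedie's formulas \cite{Efron} read $\bE[G\,|\,Y_t=x]=-\sqrt t f_t'(x)/f_t(x)$ and $\bE[G^2\,|\,Y_t=x]=1+tf_t''(x)/f_t(x)$. Integrating them over a cell gives
\[
\Cov_{B_j(Y_t)}[G,Y_t]=\sqrt t\,(1-\Lambda_j),\qquad \Var_{B_j(Y_t)}[G]=1-tJ_j .
\]
Let a dot denote $\partial_t$. The heat equation and integration by parts give
\begin{equation}\label{eq:dots}
\dot q_j=-\frac{D_j}{2A_j},\qquad \dot m_j=-\frac{A_{j+1}-A_j}{2p_j},\qquad \partial_t\Var_{B_j(Y_t)}[Y_t]=1-\Lambda_j .
\end{equation}
In particular, \eqref{eq:J} has the same form as \eqref{eq:Lam}, with velocities in place of positions:
\begin{equation}\label{eq:key}
\tfrac12p_jJ_j=(\dot q_{j+1}-\dot m_j)A_{j+1}+(\dot m_j-\dot q_j)A_j .
\end{equation}

Assume (a), so that $\Lambda_j=\Lambda$ and $J_j=J$ for all $j$. Differentiate \eqref{eq:Lam} and subtract \eqref{eq:key}. With $c=(\dot\Lambda-J/2)/\Lambda$, the result is
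\[
(q_{j+1}-m_j)(\dot A_{j+1}-cA_{j+1})+(m_j-q_j)(\dot A_j-cA_j)=0,\qquad j=0,\ldots,k .
\]
For $j=0$ the second term is absent. By induction, $\dot A_j=cA_j$ for every $j$. So the ratios $v(z_j,t)/v(z_1,t)$ are constant in time, and by \eqref{eq:clt} they equal 1. Thus $A_j=\bar v\,\phi(z_j)$ for a function $\bar v(t)$.

Summing \eqref{eq:J} over $j$ gives $J=\sum_j(A_{j+1}-A_j)^2/p_j$. Equation \eqref{eq:J} then expresses each $D_j$ as a quadratic form in $A_1,\ldots,A_k$ whose coefficients depend only on the levels. Comparison with the balanced variable $Y=0$ at $t=1$ yields $D_j=\bar v^2\phi'(z_j)$. By \eqref{eq:v}, this means $v_z(z_j,t)=0$, and (b) follows.

Assume (b). Then $A_j=\bar v\phi(z_j)$ and $D_j=\bar v^2\phi'(z_j)$. Let $\mu_j$ be the cell means of $G$ and let $s=q_k/z_k$. By \eqref{eq:dots}, $\dot q_j=\bar vz_j/2$ and $\dot m_j=\bar v\mu_j/2$. So $q_j-sz_j$ and $m_j-s\mu_j$ are constant. They are $o(e^{-\tau})$, hence zero. It follows that $\Lambda_j$ and $J_j$ are the corresponding numbers for $Y=0$, $t=1$, multiplied by $s\bar v$ and $\bar v^2$ respectively, so they do not depend on $j$. By \eqref{eq:dots}, the differences between the cell variances of $Y_t$ are constant. They are $e^{2\tau}o(e^{-2\tau})$, hence zero. This proves (c), which clearly implies (a).
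\end{proof}

To use the boundary conditions, we need to know that a non-trivial solution approaches an eigenfunction after normalisation. The proof is the classical Dirichlet quotient argument; cf.\ \cite{AN,BT}.

\begin{lemma}\label{le:quot}
Let $V$ be a profile and let $I$ be a compact interval. Let $w$ be smooth on $I\times[\tau_0,\infty)$, vanish at the endpoints of $I$, and satisfy
\[
w_\tau=V^2Lw+\eta w,\qquad \sup_I|\eta(\cdot,\tau)|\le Ce^{-2\tau}.
\]
If $w(\cdot,\tau_0)\not\equiv0$, then $\|w(\cdot,\tau)\|_{L^2}\ge ce^{-C'\tau}$ for some $c,C'>0$. Moreover, along a sequence $\tau_i\to\infty$, suitable multiples of $w(\cdot,\tau_i)$ converge in $C^1(I)$ to a non-zero Dirichlet eigenfunction of $L$ on $I$.
\end{lemma}

\begin{proof}
Use the inner product on $I$ with weight $V^{-2}\phi$, and put $T=-V^2L$. Let
\[
H=\|w\|^2,\qquad E=\langle Tw,w\rangle=\int_Iw_z^2\phi\d z .
\]
As long as $H>0$, let $N=E/H$ and $r=Tw-Nw$, so that $r\perp w$. By \eqref{eq:V} and \eqref{eq:clt}, $V_\tau=O(e^{-2\tau})$. Therefore
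\[
H'=-2E+O(e^{-2\tau})H,\qquad E'=-2\|Tw\|^2+2\langle Tw,\eta w\rangle .
\]
Since $\|Tw\|^2=\|r\|^2+N^2H$, we obtain
\[
N'\le-\|r\|^2/H+Ce^{-2\tau}(1+N).
\]
Thus $N$ is bounded, and so is $(\log H)'$. Hence $H$ never vanishes and decays at most exponentially. Also $\int^\infty\|r\|^2H^{-1}\d\tau<\infty$. Choose $\tau_i\to\infty$ along which $\|r\|^2/H\to0$ and $N\to\nu$. Along this sequence $w/\sqrt H$ is bounded in the Sobolev space $H^2(I)$, so a subsequence converges in $C^1(I)$. The limit $\psi$ is non-zero, vanishes at the endpoints, and satisfies $L\psi=-\nu\psi$.
\end{proof}

Differentiating \eqref{eq:V} in $z$ shows that
\begin{equation}\label{eq:w}
w=e^{3\tau}V_z\quad\text{satisfies}\quad w_\tau=V^2Lw+(4-4V^2+2VLV)\,w .
\end{equation}
So, for balanced $Y$, Lemma~\ref{le:quot} applies to this $w$ on each bounded cell $[z_j,z_{j+1}]$.

\begin{proposition}\label{pr:rigid}
If $k\ge3$, then every balanced random variable is normal.
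\end{proposition}

\begin{proof}
Since $k\ge3$ and the levels are symmetric, $I=[z_{k-1},z_k]$ lies in $[0,\infty)$. At both endpoints of $I$ we have $V_z=0$, and the two values of $V$ agree at all times. By \eqref{eq:V}, the two values of $V_{zz}$ agree as well.

Suppose $Y$ is not normal. By \eqref{eq:flat}, \eqref{eq:w} and Lemma~\ref{le:quot}, there is $\psi\not\equiv0$ with
\[
L\psi=-\nu\psi,\qquad \psi(z_{k-1})=\psi(z_k)=0,\qquad \psi'(z_{k-1})=\psi'(z_k).
\]
Sonin's function $\psi'^2+\nu\psi^2$ (cf.\ \cite[Section 7.31]{Sz}) then has equal values at the endpoints. But its derivative is $2z\psi'^2$, whose integral over $I$ is positive. This is a contradiction.
\end{proof}

\section{Four or more cells}\label{sec:main}

We now return to random vectors. In high dimension, \eqref{eq:rule} forces some benchmarks to behave like independent normal noise, and this makes every benchmark balanced. The first step of the proof is the familiar fact that random projections are close to normal scale mixtures \cite{Su,DF,vW}.

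\begin{proposition}\label{pr:limit}
Let $k\ge2$. Let $X^{(n)}$ be regular vectors whose dimensions tend to infinity, with $\Delta_k(X^{(n)})\to0$. Let $W_n$ be a benchmark of $X^{(n)}$, standardised to mean 0 and variance 1. If $W_n$ converges in law to $Y$, then $Y$ is balanced and $\Var[Y]=1$.
\end{proposition}

\begin{proof}
We may assume that $X=X^{(n)}$ is isotropic. Let $N=N_n$ be its dimension and let $S_n=|X|/\sqrt N$, so that $\bE[S_n^2]=1$. Along a subsequence, $(W_n,S_n)$ converges in law to a pair $(Y,S)$ with $\bE[Y]=0$, $\bE[Y^2]\le 1$ and $\bE[S^2]\le1$.

{\it Step 1.} We find vectors $b_n$ with $|b_n|\to1$ such that $Z_n=b_nX$ satisfies
\begin{equation}\label{eq:noise}
(W_n,S_n,Z_n)\xrightarrow{d}(Y,S,SG),\qquad \bE\big[S_n^3e^{-Z_n^2/2}\big]\le2 .
\end{equation}
Draw $b$ from the centred normal law with covariance $N^{-1}\mathrm{Id}$. For fixed $(r,s,u)$, put $\chi(b)=\bE_X\exp(i(rW_n+sS_n+u\,bX))$. Its mean over $b$ is $\bE\exp(irW_n+isS_n-u^2S_n^2/2)$, which converges to the characteristic function of $(Y,S,SG)$. If $X'$ is an independent copy of $X$, its variance is at most
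\[
\bE\Big|e^{-u^2|X-X'|^2/(2N)}-e^{-u^2(|X|^2+|X'|^2)/(2N)}\Big|\le\frac{u^2}N\,\bE|X^TX'|\le\frac{u^2}{\sqrt N}.
\]
Also $|b|\to1$ in probability. The mean over $b$ of $\bE_X[S_n^3e^{-(bX)^2/2}]$ equals $\bE[S_n^3(1+S_n^2)^{-1/2}]\le1$, so the inequality in \eqref{eq:noise} holds with probability at least $1/2$. A diagonal choice over rational $(r,s,u)$, together with tightness, gives \eqref{eq:noise}.

{\it Step 2.} We show that $S=1$. For the cells $B_j=B_j(Z_n)$,
\[
N^{-1}\operatorname{tr}\Var_{B_j}[X]=\bE_{B_j}[S_n^2]-N^{-1}|\bE_{B_j}[X]|^2,\qquad |\bE_{B_j}[X]|^2\le1/p_j,
\]
where the inequality follows from isotropy. The normalised traces differ by at most $\Delta_k(X)$, and $\sum_jp_j\bE_{B_j}[S_n^2]=1$. Hence $\bE_{B_j}[S_n^2]\to1$ for every $j$. For $M_n=B_1\cup\ldots\cup B_{k-1}$ we get
\begin{equation}\label{eq:middle}
\bE[S_n^2\1_{M_n}]\to\alpha_k-\alpha_1=\bP[M_n].
\end{equation}

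The variable $SG$ is symmetric, and it is either zero or has a strictly increasing distribution function. So the quantiles of $Z_n$ at $\alpha_1$ and $\alpha_k$ converge to $-c$ and $c$ for some $c\ge0$. In particular $Z_n$ is uniformly bounded on $M_n$, and by \eqref{eq:noise} the variables $S_n^2\1_{M_n}$ are uniformly integrable. If $c=0$, the limit in \eqref{eq:middle} would be at most $\bE[S^2\1_{\{SG=0\}}]=0$. Thus $c>0$, and $\pm c$ are not atoms of $SG$.

The function $h(s)=\bP[s|G|\le c]$ is strictly decreasing on $[0,\infty)$. Passing to the limit in \eqref{eq:middle} gives
\[
\bE[S^2h(S)]=\bE[h(S)]\ge\bE[S^2]\,\bE[h(S)] .
\]
A strictly increasing and a strictly decreasing function of $S$ are negatively correlated unless $S$ is constant. So $S$ is constant, and the equality above gives $S=1$.

{\it Step 3.} Now $(W_n,Z_n)\xrightarrow{d}(Y,G)$ and $\bE[Z_n^2]\to\bE[G^2]$. Hence $Z_n^2$ is uniformly integrable. Since $W_n$ is bounded in $L^2$, the variables $W_n$ and $W_nZ_n$ are uniformly integrable too. For $t>0$, the benchmarks $W_n+\sqrt tZ_n$ converge in law to $Y_t$, which has a positive density, so their quantiles converge. On each of their cells, the variance of $Z_n$ and its covariance with the benchmark therefore converge to $\Var_{B_j(Y_t)}[G]$ and $\Cov_{B_j(Y_t)}[G,Y_t]$. As $\Delta_k(X^{(n)})\to0$, these limits do not depend on $j$; for the covariance we use polarisation. Thus $Y$ is balanced.

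It remains to exclude a loss of variance. By Proposition~\ref{pr:bc}(c), the variable $Y+G$ has the same variance on all its cells. The variance of $W_n+Z_n$ on its cell $B_1$, where it is uniformly bounded, converges to this common value. Because $\Delta_k(X^{(n)})\to0$, the same is true on every cell. The cell means converge as well. By the law of total variance, $\Var[W_n+Z_n]\to\Var[Y]+1$. On the other hand, $\Var[W_n+Z_n]=1+|b_n|^2+2\bE[W_nZ_n]\to2$.
\end{proof}

Taking $X^{(n)}=(X_1,\ldots,X_n)$ and a fixed benchmark, we see that {\it every centred benchmark of a regular infinite sequence satisfying \eqref{eq:rule} is balanced}. We can now prove the main result.

\begin{theorem}\label{th:main}
Let $k\ge3$.
\begin{enumerate}
\item[1)] If $X^{(n)}$ are regular vectors whose dimensions tend to infinity, then
\[
\Delta_k(X^{(n)})\to0\quad\Longleftrightarrow\quad d(X^{(n)})\to0 .
\]
\item[2)] A regular infinite sequence satisfies \eqref{eq:rule} if and only if it is Gaussian.
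\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Delta_k(X^{(n)})\to0$. Any sequence of standardised benchmarks is tight. By Propositions~\ref{pr:limit} and~\ref{pr:rigid}, all its limit points are standard normal. So its distribution functions converge uniformly to $\Phi$. Since the benchmarks were arbitrary, $d(X^{(n)})\to0$.

Conversely, let $d(X^{(n)})\to0$, with $X^{(n)}$ isotropic. Take any unit vectors $a_n,b_n$, and any subsequence along which $a_nb_n^T$ converges, say to $r$. By the Cram\'er--Wold theorem, $(a_nX^{(n)},b_nX^{(n)})$ converges in law to a normal pair with unit variances and correlation $r$. The second moments converge, so the squares are uniformly integrable. Hence the variance of $b_nX^{(n)}$ on $B_j(a_nX^{(n)})$ tends to $1-r^2+r^2\Var_{B_j(G)}[G]$, which does not depend on $j$. This proves 1).

For 2), apply 1) to the initial segments of the sequence and note that $d(X_1,\ldots,X_n)$ is non-decreasing in $n$. The reverse implication is \cite[Theorem 5.2]{JP17}.
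\end{proof}

In particular, for every $\epsilon>0$ there are $\delta>0$ and $n_0$, depending only on $\epsilon$ and $k$, such that $d(X)\le\epsilon$ for every regular $X$ of dimension at least $n_0$ with $\Delta_k(X)\le\delta$. By Proposition~\ref{pr:finite}, the condition on the dimension cannot be removed. Our proof uses compactness and gives no explicit values of $\delta$ and $n_0$.

\section{The 20-60-20 rule}\label{sec:206020}

From now on $k=2$. Then $z_2=-z_1=z_*$, where $z_*=0.8484\ldots$; see \cite{JP16}. We need only $0.84<z_*<0.85$. The only bounded cell is now symmetric about zero, so the proof of Proposition~\ref{pr:rigid} breaks down.

Let $I=[0,z_*]$. We equip $L^2(I)$ with the probability measure proportional to $\phi$, and let $\cA=2-L$ with Neumann boundary conditions. This operator is self-adjoint. Denote its eigenvalues by $2=\lambda_0<\lambda_1<\ldots$ and its eigenfunctions by $e_j$, normalised by $e_j(0)=1$.

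Differentiation maps the $e_j$, $j\ge1$, onto the Dirichlet eigenfunctions of $-L$ on $I$, with eigenvalues $\lambda_j-3$. Conjugation by $e^{z^2/4}$ turns $-L$ into $-\partial_z^2+z^2/4-1/2$. By the min-max principle, for $j\ge1$,
\begin{equation}\label{eq:eig}
\lambda_j=Kj^2+\tfrac52+\theta_j,\qquad K=\frac{\pi^2}{z_*^2}\in(13.6,14),\qquad 0\le\theta_j\le\frac{z_*^2}4<0.19 .
\end{equation}
In particular, $16<\lambda_1<17$.

\begin{theorem}\label{th:16}
Let $k=2$.
\begin{enumerate}
\item[1)] A regular infinite sequence satisfying \eqref{eq:rule} is symmetric about its mean and has finite absolute moments of every order $p<\lambda_1$. Its mixed moments of order at most $16$ equal those of the Gaussian sequence with the same mean and covariance.
\item[2)] There is a symmetric random variable $Y$ whose density is smooth, positive, and asymptotic to $c|x|^{-1-\lambda_1}$ at infinity for some $c>0$, with the following property. If $G_1,G_2,\ldots$ are independent standard normal variables, independent of $Y$, then $(Y,G_1,G_2,\ldots)$ satisfies \eqref{eq:rule}.
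\end{enumerate}
\end{theorem}

For an even profile satisfying Proposition~\ref{pr:bc}(b), equation \eqref{eq:V} for $u=V-1$ on $I$ reads
\begin{equation}\label{eq:u}
u_\tau+\cA u=\cN(u),\qquad \cN(u)=(2u+u^2)Lu-3u^2-u^3 .
\end{equation}
We will use two standard facts about smooth functions $r$ on $I\times[\tau_0,\infty)$.
\begin{enumerate}
\item[(F1)] Suppose $r$ satisfies the Neumann conditions and $r_\tau+\cA r=O(e^{-\gamma\tau})$ in $L^2$, where $\gamma$ is not an eigenvalue. Then $r=\sum_{\lambda_j<\gamma}c_je^{-\lambda_j\tau}e_j+O(e^{-\gamma\tau})$ in $L^2$. This follows from Duhamel's formula.
\item[(F2)] Suppose $r$ is bounded in every $C^m(I)$ and $r=O(e^{-\gamma\tau})$ in $L^2$. Then $r=O(e^{-\gamma'\tau})$ in $C^2(I)$ for every $\gamma'<\gamma$. This follows by interpolation.
\end{enumerate}

The next lemma describes all non-normal balanced variables to leading order. We write $M(p)=\bE|G|^p$ and
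\[
\Psi(\xi)=e^{\sigma^2\xi^2/2}\,\bE[e^{i\xi Y}]-1 .
\]

\begin{lemma}\label{le:asym}
Let $Y$ be balanced and not normal. Then $Y$ is symmetric, and there are $j\ge1$, $\varepsilon\ne0$ and $\delta>0$ such that, with $\lambda=\lambda_j$,
\begin{equation}\label{eq:lead}
V-1=\varepsilon e^{-\lambda\tau}e_j+O(e^{-(\lambda+\delta)\tau})\quad\text{in }C^2(I).
\end{equation}
Moreover, $\bP[|Y|>x]=O(x^{-\lambda})$, the moments of $Y$ of integer order less than $\lambda$ are those of $\sigma G$, and
\begin{equation}\label{eq:Psi}
|\Psi(\xi)|\le C|\xi|^\lambda e^{\sigma^2\xi^2/2}\ \ (\xi\in\bR),\qquad \Psi(\xi)\sim\frac{\varepsilon|\xi|^\lambda}{M(\lambda)}\ \ (\xi\to0).
\end{equation}
\end{lemma}

\begin{proof}
{\it Symmetry.} The function $\bar V(z,\tau)=V(-z,\tau)$ also solves \eqref{eq:V}. So $w=e^{2\tau}(V-\bar V)$ satisfies the equation of Lemma~\ref{le:quot} on $[-z_*,z_*]$, with
\[
\eta=(V+\bar V)L\bar V+3-V^2-V\bar V-\bar V^2 .
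\]
Both $w$ and $w_z$ vanish at $\pm z_*$. No non-zero eigenfunction has this property, so $w\equiv0$. Thus $Q(z,t)-Q(0,t)$ is odd near $z=0$. By analyticity, $Y_t$ is symmetric about $Q(0,t)$, which must be its mean $0$. Hence $Y$ is symmetric, and $u=V-1$ satisfies \eqref{eq:u}.

{\it The leading term.} Let $\gamma_0$ be the supremum of those $\gamma$ for which $u=O(e^{-\gamma\tau})$ in $L^2$. By \eqref{eq:clt}, $\gamma_0\ge2$. By \eqref{eq:flat}, \eqref{eq:w} and Lemma~\ref{le:quot}, $V_z$ decays at most exponentially, so (F2) gives $\gamma_0<\infty$. Choose $\gamma\in(\gamma_0,2\gamma_0)$ which is not an eigenvalue. By (F2), $\cN(u)=O(e^{-\gamma\tau})$, so (F1) applies to $u$. Some coefficient $c_j$ is non-zero because $\gamma>\gamma_0$, and $c_0=0$ by \eqref{eq:clt}. Taking the first non-zero coefficient and applying (F2) to the remainder gives \eqref{eq:lead}.

{\it Moments.} We compute $V(0,\tau)=g_\tau(0)/\phi(0)$ both directly and by Fourier inversion:
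\begin{equation}\label{eq:trace}
V(0,\tau)=(1+\sigma^2/t)^{1/2}\,\bE\big[e^{-Y^2/(2t)}\big]=1+\bE[\Psi(e^{-\tau}G)] .
\end{equation}
With $s=1/(2t)$, the first expression and \eqref{eq:lead} give
\begin{equation}\label{eq:lap}
\bE[e^{-sY^2}]=\bE[e^{-s\sigma^2G^2}]+O(s^{\lambda/2}),\qquad s\downarrow0 .
\end{equation}
Let $m$ be the integer with $2m<\lambda\le2m+2$. For $x\geq0$, the remainder
\[
R_l(x)=(-1)^{l+1}\Big(e^{-x}-\sum_{i\le l}\frac{(-x)^i}{i!}\Big)
\]
lies between two positive multiples of $\min(x^l,x^{l+1})$. Suppose that $l<m$ and that the moments of $Y^2$ up to order $l$ are those of $\sigma^2G^2$. By \eqref{eq:lap},
\[
s^{-l-1}\bE[R_l(sY^2)]\to\bE[(\sigma G)^{2l+2}]/(l+1)! .
\]
Fatou's lemma shows that $\bE[Y^{2l+2}]$ is finite, and dominated convergence shows that it equals $\bE[(\sigma G)^{2l+2}]$. By induction, the even moments agree up to order $2m$. Using \eqref{eq:lap} once more, with $R_m$, we obtain
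\begin{equation}\label{eq:min}
\bE\min\big(|\xi Y|^{2m},|\xi Y|^{2m+2}\big)=O(|\xi|^\lambda),\qquad\xi\to0 .
\end{equation}
This implies the tail bound. The odd moments of order below $\lambda$ vanish by symmetry.

{\it The characteristic function.} Taylor's formula for the cosine and \eqref{eq:min} give $|\Psi(\xi)|+|\xi\Psi'(\xi)|\le C|\xi|^\lambda$ for $|\xi|\le1$. Since always $|\Psi(\xi)|\le2e^{\sigma^2\xi^2/2}$, the inequality in \eqref{eq:Psi} follows. As $r\downarrow0$, the even functions $r^{-\lambda}\Psi(r\,\cdot)$ are locally bounded and equicontinuous. By \eqref{eq:trace}, \eqref{eq:lead} and dominated convergence, every limit point $\Psi_0$ satisfies $\bE[\Psi_0(\theta G)]=\varepsilon\theta^\lambda$ for all $\theta>0$. Uniqueness of the Laplace transform gives $\Psi_0(\xi)=\varepsilon|\xi|^\lambda/M(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:16}]
Every centred benchmark of the sequence in 1) is balanced. So 1) follows from Lemma~\ref{le:asym}, the inequality $\lambda_j\geq\lambda_1>16$, the Cram\'er--Wold theorem and polarisation.

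To prove 2), we solve \eqref{eq:u} on the middle cell and then continue the resulting solution of the heat equation to the whole line. Write $\lambda=\lambda_1$, and fix $\beta$ with $\lambda<\beta<\min(2\lambda,\lambda_2)$.

{\it Step 1: a solution which is analytic in time.} We use the Lyapunov--Perron method with a complex time scale $\zeta$, a device taken from \cite{Ang}. For complex-valued functions on $I\times[0,\infty)$, put
\[
\|h\|_\gamma=\Big(\int_0^\infty e^{2\gamma\tau}\|h(\tau)\|_{L^2}^2\d\tau\Big)^{1/2},\qquad
[r]_\gamma=\|\cA r\|_\gamma+\sup_{\tau\ge0}e^{\gamma\tau}\|r(\tau)\|_{H^1},
\]
where $r$ is continuous with values in $H^1(I)$. Since $H^1(I)\subset L^\infty(I)$, the map $\cN$ is a bounded polynomial from the space with norm $[\cdot]_{\beta/2}$ to the space with norm $\|\cdot\|_\beta$. It has no constant or linear term.

Choose $\delta>0$ so small that, on the disc $|\zeta-1|\le2\delta$, we have $\beta/2<\lambda\Re\zeta<\beta<\lambda_2\Re\zeta$. For $h=\sum_jh_je_j$, define $P_\zeta h=\sum_jr_je_j$ by
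\[
r_j(\tau)=\begin{cases}-\zeta\int_\tau^\infty e^{-\zeta\lambda_j(\tau-s)}h_j(s)\d s,&j=0,1,\\[3pt]
\phantom{-}\zeta\int_0^\tau e^{-\zeta\lambda_j(\tau-s)}h_j(s)\d s,&j\ge2 .\end{cases}
\]
Then $e^{\beta\tau}r_j$ is the convolution of $e^{\beta\tau}h_j$ with a kernel bounded by $2e^{-c\lambda_j|\tau|}$. This kernel has $L^1$ norm $O(\lambda_j^{-1})$ and $L^2$ norm $O(\lambda_j^{-1/2})$. By Young's inequality, $[P_\zeta h]_\beta\le C\|h\|_\beta$ uniformly in $\zeta$. Each component is holomorphic in $\zeta$, so $P_\zeta$ is holomorphic as well.

Fix $\varepsilon<0$ with $|\varepsilon|$ small. Then the map
\[
r\longmapsto P_\zeta\,\cN\big(\varepsilon e^{-\lambda\zeta\tau}e_1+r\big)
\]
is a contraction of the ball $[r]_\beta\le|\varepsilon|$, uniformly in $\zeta$. Its iterates starting from $0$ are holomorphic in $\zeta$, and so is their limit $r_\zeta$. The function $u_\zeta=\varepsilon e^{-\lambda\zeta\tau}e_1+r_\zeta$ solves $\partial_\tau u_\zeta+\zeta\cA u_\zeta=\zeta\cN(u_\zeta)$. In particular, $u=u_1$ is a real solution of \eqref{eq:u}.

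For real $\zeta$, a change of variables in each iterate shows that $u_\zeta(\tau)=u(\zeta\tau)$. By the identity theorem, this formula extends $u$ to a holomorphic $H^1$-valued function on the sector $|\Im\tau|<\delta\Re\tau$. Taking $\zeta=\tau/\Re\tau$, we find that in this sector
\begin{equation}\label{eq:sector}
\|u(\tau)-\varepsilon e^{-\lambda\tau}e_1\|_{H^1}\le|\varepsilon| e^{-\beta\Re\tau}.
\end{equation}
Extend $V=1+u$ evenly to $[-z_*,z_*]$. It is positive for real $\tau$ because $|\varepsilon|$ is small. The equation can be written as
\[
V_z(z,\tau)=\frac1{\phi(z)}\int_0^z\phi\,V^{-2}(V_\tau-V+V^3)\d y .
\]
Repeated use of this identity shows that $V$ is analytic in $\tau>0$ with values in every $C^m$. Thus $V$ is a smooth even solution of \eqref{eq:V} with $V_z(\pm z_*,\tau)=0$.

{\it Step 2: return to the heat equation.} For $t>1$ and $|z|\le z_*$, put
\[
v(z,t)=t^{-1/2}V(z,\tfrac12\log t),\qquad Q(z,t)=\int_0^z\frac{\d y}{v(y,t)} .
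\]
Then $v$ satisfies the last equation in \eqref{eq:v}, and integration gives $-2Q_t=v_z-zv$. Define $F^0$ on $|x|\le Q(z_*,t)$ by $F^0(Q(z,t),t)=\Phi(z)$. Then
\[
F^0_x=\phi v,\qquad F^0_{xx}=\phi v\,(v_z-zv)=2F^0_t .
\]
So $f^0=F^0_x$ is an even solution of the heat equation in this region. By \eqref{eq:sector},
\[
f^0(0,t)=\phi(0)\big(t^{-1/2}+\varepsilon t^{-(1+\lambda)/2}\big)+\rho(t),
\]
where, for a sufficiently large $R$, the function $\rho(t+R)$ is holomorphic near the sector $|\arg t|\le3\pi/4$ and is bounded there by $C|t|^{-(1+\beta)/2}$. Here we used that $\frac12\log(t+R)$ has a large real part and a bounded imaginary part.

{\it Step 3: continuation to the line.} Laplace inversion gives
\[
\rho(t+R)=\int_0^\infty e^{-ts}\omega(s)\d s\quad(t>0),\qquad \omega(s)=\frac1{2\pi i}\int_\Gamma e^{ts}\rho(t+R)\d t .
\]
The contour $\Gamma$ consists of the rays $\arg t=\pm3\pi/4$, $|t|\ge1/|s|$, joined by a circular arc through the positive axis. The contour integral shows that $\omega$ is real on $(0,\infty)$, holomorphic for $|\arg s|<\pi/4$, and bounded by $C|s|^{(\beta-1)/2}$ for $|\arg s|\le\pi/8$. For $t>R$ and all real $x$, define
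\begin{equation}\label{eq:f}
f(x,t)=\frac1\pi\int_0^\infty e^{-t\xi^2/2}\Big(1+\frac{\varepsilon\xi^\lambda}{M(\lambda)}+\pi\xi e^{R\xi^2/2}\omega(\xi^2/2)\Big)\cos(x\xi)\d\xi .
\end{equation}
This is an even solution of the heat equation with $f(0,t)=f^0(0,t)$. Hence all $x$-derivatives of $f$ and $f^0$ agree at $x=0$. Solutions of the heat equation are analytic in $x$, so $f=f^0$ wherever both are defined.

{\it Step 4: positivity.} Let $x\ge0$. In \eqref{eq:f}, write the cosine as $\Re e^{ix\xi}$ and move the path of integration to the ray $\arg\xi=\pi/16$. For $t\ge2R$, the contribution of the third term is at most
\[
C\int_0^\infty r^\beta e^{-ctr^2-cxr}\d r\le C'(\sqrt t+x)^{-1-\beta}.
\]
Therefore, uniformly in $y\in\bR$,
\begin{equation}\label{eq:pos}
\sqrt t\,f(y\sqrt t,t)=\phi(y)+\varepsilon t^{-\lambda/2}h(y)+O\big(t^{-\beta/2}(1+|y|)^{-1-\beta}\big),
\end{equation}
where $h(y)=(\pi M(\lambda))^{-1}\int_0^\infty\xi^\lambda e^{-\xi^2/2}\cos(y\xi)\d\xi$. The same change of path and dominated convergence give
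\[
\lim_{|y|\to\infty}|y|^{1+\lambda}h(y)=-\frac{\Gamma(1+\lambda)\sin(\pi\lambda/2)}{\pi M(\lambda)}<0,
\]
since $16<\lambda<17$. As $\varepsilon<0$, we have $\varepsilon h(y)\ge c(1+|y|)^{-1-\lambda}$ for $|y|\ge y_0$, with some $c,y_0>0$. For large $t$, the second term of \eqref{eq:pos} therefore dominates the third on $|y|\ge y_0$, while the first term dominates both on $|y|\le y_0$. Fix $T\geq 2R$ with $f(\cdot,T)>0$.

By \eqref{eq:f}, the Fourier transform of the integrable function $f(\cdot,T)$ equals 1 at the origin. So $f(\cdot,T)$ is the density of a symmetric variable $Y$. By \eqref{eq:pos} it has the required tail, and by \eqref{eq:f} the density of $Y_t$ is $f(\cdot,T+t)$. On the middle cell, the distribution function of $Y_t$ is thus $F^0(\cdot,T+t)$. By Step 1, $Y$ satisfies condition (b) of Proposition~\ref{pr:bc}, and hence condition (c).

{\it Step 5: all benchmarks.} Consider a benchmark of $(Y,G_1,\ldots,G_n)$. After rotating the normal coordinates and multiplying by a non-zero constant, which at most reverses the order of the cells, it becomes $G_1$ or $Y+\sqrt t\,G_1$ with $t\ge0$. The coordinates $G_2,\ldots,G_n$ are independent of $(Y,G_1)$, so it is enough to examine this pair. For the benchmark $G_1$, equality of the matrices follows from independence and the choice of the levels. For $t>0$ it is condition (c). For $t=0$ it follows by letting $t\downarrow0$, since $Y$ has a positive density and finite variance.
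\end{proof}

Theorems~\ref{th:main} and~\ref{th:16} give the equivalence stated in the introduction. Part 2) also shows that both the range $p<\lambda_1$ and the order 16 in part 1) are best possible.

One question about this case remains. If a non-normal balanced variable has all moments, then $\Psi$ is smooth and even, so by \eqref{eq:Psi} some $\lambda_j$, $j\geq1$, is an even integer. The odd function $e_j'$ is then a multiple of the probabilists' Hermite polynomial of degree $\lambda_j-3$, and it vanishes at $z_*$. So, unless $z_*$ is a zero of a Hermite polynomial, the 20-60-20 rule characterises Gaussian sequences among those with all moments finite. We have not been able to exclude this numerical coincidence. None of our theorems depends on it.

\section{Independent and stationary sequences}\label{sec:mix}

The sequence in Theorem~\ref{th:16} has independent coordinates, exactly one of which is not normal. We now show that there cannot be two. This restores the characterisation for the usual sampling models.

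\begin{proposition}\label{pr:sum}
Let $k=2$ and let $Y,\tilde Y$ be independent. If $Y$, $\tilde Y$ and $Y+\tilde Y$ are balanced, then $Y$ or $\tilde Y$ is normal.
\end{proposition}

\begin{proof}
Suppose neither is normal. Lemma~\ref{le:asym} provides $\lambda=\lambda_i$, $\varepsilon$, $\Psi$ for $Y$, and $\tilde\lambda=\lambda_j$, $\tilde\varepsilon$, $\tilde\Psi$ for $\tilde Y$. Assume $\lambda\le\tilde\lambda$ and put $\kappa=\lambda+\tilde\lambda$. Write the profiles of $Y$, $\tilde Y$ and $Y+\tilde Y$ as
\[
1+u,\qquad1+\tilde u,\qquad1+u+\tilde u+r .
\]
We compute the leading term of $r(0,\tau)$ in two ways.

{\it From independence.} The function $\Psi$ belonging to $Y+\tilde Y$ is $\Psi+\tilde\Psi+\Psi\tilde\Psi$. By \eqref{eq:trace} and \eqref{eq:Psi},
\begin{equation}\label{eq:B}
r(0,\tau)=\bE[(\Psi\tilde\Psi)(e^{-\tau}G)]\sim\varepsilon\tilde\varepsilon Be^{-\kappa\tau},\qquad B=\frac{M(\kappa)}{M(\lambda)M(\tilde\lambda)} .
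\end{equation}
Since $\log M$ is convex, $M(p+\tilde\lambda)/M(p)$ increases in $p$. As $\tilde\lambda\ge\lambda>16$,
\begin{equation}\label{eq:Blow}
B\ge\frac{M(6+\tilde\lambda)}{M(6)M(\tilde\lambda)}=\frac{(\tilde\lambda+1)(\tilde\lambda+3)(\tilde\lambda+5)}{15}>26\tilde\lambda .
\end{equation}

We also need a bound on the whole of $I$. By Fourier inversion and \eqref{eq:Psi}, the three standardised densities $g_\tau$ have the form $\phi+h$, $\phi+\tilde h$ and $\phi+h+\tilde h+\hat h$. Here $h$, $\tilde h$ and $\hat h$ are $O(e^{-\lambda\tau})$, $O(e^{-\tilde\lambda\tau})$ and $O(e^{-\kappa\tau})$ in $C^3$. The profile on $I$ is obtained from such a density $g$ by
\[
g\longmapsto\frac{g\circ F_g^{-1}\circ\Phi}{\phi},\qquad F_g(x)=\frac12+\int_0^xg .
\]
As a map from a neighbourhood of $\phi$ in $C^3[-1,1]$ to $C(I)$, this has bounded first and second derivatives. Estimating the mixed second difference in $(h,\tilde h)$ and the first difference in $\hat h$, we get $r=O(e^{-\kappa\tau})$ uniformly on $I$.

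{\it From the equation.} By \eqref{eq:u},
\[
r_\tau+\cA r=\cN(u+\tilde u+r)-\cN(u)-\cN(\tilde u).
\]
The right side consists of $2uL\tilde u+2\tilde uLu-6u\tilde u$, of cubic terms involving both $u$ and $\tilde u$, and of terms of degree at least two involving $r$. By \eqref{eq:lead}, (F2) and $Le_l=(2-\lambda_l)e_l$, it equals
\[
\varepsilon\tilde\varepsilon(2-2\kappa)e^{-\kappa\tau}e_ie_j+O(e^{-(\kappa+\delta)\tau})
\]
for some $\delta\in(0,1)$.

By \eqref{eq:eig}, for $l\ge1$ the number $\kappa-\lambda_l$ lies in $K\mathbb Z+(2.3,2.9)$. So $|\kappa-\lambda_l|>2$ for all $l\ge0$. Consecutive eigenvalues differ by more than 13, and hence
\begin{equation}\label{eq:gap}
\sum_{l\ge0}(\lambda_l-\kappa)^{-2}\le2\sum_{m\ge0}(2+13m)^{-2}<1 .
\end{equation}
Let $y=(2-2\kappa)(\cA-\kappa)^{-1}(e_ie_j)$. Apply (F1), with $\gamma=\kappa+\delta$, to $r-\varepsilon\tilde\varepsilon e^{-\kappa\tau}y$. This function is $O(e^{-\kappa\tau})$ and there is no eigenvalue in $[\kappa,\kappa+\delta]$, so all the coefficients $c_l$ vanish. By (F2), it is $o(e^{-\kappa\tau})$ uniformly. Comparison with \eqref{eq:B} gives $y(0)=B$.

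It remains to estimate $y(0)$. For $l\ge1$, put $E_l=e_l^2+e_l'^2/(\lambda_l-2)$. Then $E_l(0)=1$ and $E_l'=2ze_l'^2/(\lambda_l-2)\in[0,2zE_l]$. So $1\le E_l\le e^{z_*^2}<2.1$ on $I$. Integration by parts shows that the mean of $E_l$ with respect to our measure is $2\|e_l\|^2$. Thus $|e_ie_j|\le2.1$ and $\|e_l\|^2\ge1/2$; the latter also holds for $e_0=1$. The eigenfunction expansion of $y$ converges in $H^2(I)$, so we may evaluate it at $0$. By the Cauchy--Schwarz inequality and \eqref{eq:gap},
\[
|y(0)|=(2\kappa-2)\Big|\sum_l\frac{\langle e_ie_j,e_l\rangle}{\|e_l\|^2(\lambda_l-\kappa)}\Big|\le2\kappa\cdot2.1\cdot\sqrt2<6\kappa\le12\tilde\lambda .
\]
This contradicts \eqref{eq:Blow}.
\end{proof}

Recall that a strictly stationary sequence is {\it weakly mixing} if its shift is weakly mixing in the sense of ergodic theory. This covers i.i.d.\ sequences and all stationary $\alpha$-mixing sequences, whatever the rate.

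\begin{theorem}\label{th:mix}
Let $X$ be a regular infinite sequence satisfying the 20-60-20 rule, that is, \eqref{eq:rule} with $k=2$.
\begin{enumerate}
\item[1)] If the coordinates of $X$ are independent, then at most one of them is not normal.
\item[2)] If $X$ is strictly stationary and weakly mixing, then $X$ is Gaussian.
\end{enumerate}
\end{theorem}

\begin{proof}
All centred benchmarks are balanced, so 1) follows from Proposition~\ref{pr:sum}.

For 2), let $Y$ be a centred benchmark and let $Y^{[n]}$ be its shift by $n$ steps. By weak mixing and a diagonal argument, there is a sequence $n_i\to\infty$ along which $(Y,Y^{[n_i]})$ converges in law to $(Y,\tilde Y)$, where $\tilde Y$ is an independent copy of $Y$. The products $YY^{[n_i]}$ are uniformly integrable, so $\Var[Y+Y^{[n_i]}]\to2\Var[Y]$. Each $Y+Y^{[n_i]}$ is a centred benchmark. By Proposition~\ref{pr:limit}, $Y+\tilde Y$ is balanced, and by Proposition~\ref{pr:sum}, $Y$ is normal. Since $Y$ was arbitrary, $X$ is Gaussian.
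\end{proof}

Stationarity alone is not enough. With $Y$ and $G_n$ as in Theorem~\ref{th:16}, the exchangeable sequence $X_n=Y+G_n$ satisfies the 20-60-20 rule and is not Gaussian. It describes a one-factor market with a heavy-tailed factor in which, for every portfolio, the covariance matrices on the three cells are exactly equal. By Theorem~\ref{th:main}, the four-cell partition distinguishes this market from a Gaussian one.

\end{document}
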